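\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Lie}{\mathcal{L}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\supp}{supp}

\title{\bf Strong Monotonicity without Convexity\\ on Riemannian Manifolds}
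\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The curvature-free analysis of Riemannian gradient descent needs only a complete manifold and a strongly monotone Lipschitz vector field. We ask whether such a manifold must also carry a geodesically convex function, as it does whenever the field comes from a game, and we answer the question in every dimension. (i) For $n\ge3$ and every strongly monotone linear field on $\R^n$ that is not a gradient, a uniformly small change of the Euclidean metric nearly preserves the constants of the field and makes \emph{every convex function constant}. (ii) On a surface, a strongly monotone Lipschitz field always yields a strongly convex function. (iii) There are nevertheless such surfaces on which every convex function with a Lipschitz gradient is constant. Both counterexamples exist with condition number arbitrarily close to $1$, and neither exists with condition number $1$. Well-conditioned equilibrium problems can therefore be posed, and quickly solved, on spaces where convex optimization is vacuous.
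\end{abstract}

\section{Introduction}
Convex minimization, convex-concave min-max optimization, monotone games~\citep{Rosen} and monotone variational inequalities form an increasing chain of tractable problems. In Euclidean space the ends of this chain are closely tied. All four problems live on the same domains, a monotone operator can be regularized by the gradient of a convex function, and every maximal monotone operator is represented by a convex-concave function~\citep{Krauss}.

Each of these problems has a Riemannian version. Most of the algorithmic theory is developed on Hadamard manifolds, or on domains that are small relative to an upper curvature bound~\citep{Zhang,Jordan,Roux}. There the squared distance is strongly convex, so convex functions are available from the outset. \citet{Cai} removed these hypotheses. They proved that Riemannian gradient descent (RGD) converges linearly in a geodesically $\mu$-strongly monotone and $\ell$-smooth game on any complete manifold, at a rate that depends only on $\kappa=\ell/\mu$. They need no curvature bound and no uniqueness of geodesics, and their descent argument sees the game only through its vector field.

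This raises the question of how much geometry is implicit in the existence of that field. Like a strongly convex function, it forces the manifold to be contractible and to have no closed geodesic. When $\kappa=1$, it is itself the gradient of a convex function. One may therefore suspect that convexity has only moved out of sight:
\begin{center}
\emph{Must a complete manifold with a strongly monotone Lipschitz vector field\\ carry a nonconstant convex function? Must it carry a well-conditioned one?}
\end{center}
The second part asks precisely whether every space to which the analysis of \citet{Cai} applies is the action space of one of their games (Lemma~\ref{lem:games}).

\paragraph{Related works} Monotone vector fields on manifolds were introduced by \citet{Nemeth}. Earlier work on their geometry stresses their resemblance to convex functions: obstructions such as closed geodesics and finite volume, known for functions since \citet{Bishop} and \citet{Yau}, have counterparts for fields; see \citet{CFL} and the discussion in \citet{CMS}. The two notions also appear side by side in the control of wave equations, where one assumes either a strongly monotone field~\citep{Yao} or a strictly convex function~\citep{LTY}.

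The closest results concern the existence of strictly convex functions on compact domains; see \citet{PSUZ} for an overview. In dimension two, \citet{BGL} use curve shortening to construct one on a strictly convex domain without closed geodesics. In the negative direction, \citet{Lam} recently showed that simple manifolds need not admit strictly convex foliations. We know of no earlier example that separates strongly monotone fields from convex functions, on either a compact domain or a complete manifold.

\paragraph{Contributions} Both questions have the answer yes if $\kappa=1$ or the dimension is one. We settle all remaining cases.
\begin{enumerate}
\item In dimension $n\ge3$ both answers are no. Let $F(x)=Ax$ be strongly monotone with $A$ not symmetric. We construct a metric on $\R^n$, uniformly close to the Euclidean one and with quadratically decaying curvature, in which $F$ has almost the same constants and all convex functions are constant (Theorem~\ref{thm:high}). In this metric the convex hull of a ball is the whole space.
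\item In dimension two the first answer is yes. There is always a strongly convex function, and the convex hull of the ball of radius $R$ about the equilibrium lies in the ball of radius $(1+\kappa)R$ (Theorem~\ref{thm:exist}).
\item In dimension two the second answer is no, for every $\kappa>1$. It can happen that every convex function with a Lipschitz gradient is constant (Theorem~\ref{thm:rough}).
\end{enumerate}
The first result rests on the observation that monotonicity constrains only the component of a geodesic's velocity along $F$. If $F^\perp$ has dimension at least two, a tiny perturbation of the metric can turn a geodesic around inside $F^\perp$ while barely affecting the covariant derivative of $F$. Such turns enlarge convex hulls, and only the symmetry of $A$ can stop the enlargement. The second result combines duality with polygon shortening, and the third uses Ornstein's $L^1$ non-inequality. Our counterexamples concern vector fields; by Lemma~\ref{lem:games} they cannot be games on product manifolds. We do not obtain examples with unique geodesics.

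\paragraph{Organization} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fields} defines monotone fields and relates them to games. Section~\ref{sec:results} proves the three theorems, and Section~\ref{sec:conclu} lists open questions. Proofs of the lemmas in Section~\ref{sec:fields} are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
All manifolds $(\M,g)$ are connected, complete and without boundary, and all metrics are $C^\infty$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $d$ and $\nabla$ for the metric, its norm, its distance and its Levi-Civita connection. Geodesics have constant speed and need not be minimizing.

A continuous function is \emph{convex} if it is convex along every geodesic. It is \emph{strongly convex} if, for some $\mu>0$, it is $\mu$-strongly convex along every unit-speed geodesic. A $C^1$ function has a \emph{Lipschitz gradient} if its gradient is locally Lipschitz and $\|\Hess f\|$ is essentially bounded. A convex function on $\R$ that is bounded above is constant. By completeness,
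\begin{equation}\label{eq:liouville}
\text{every convex function on $\M$ that is bounded above is constant.}
\end{equation}
A set is \emph{totally convex} if it contains every geodesic segment whose endpoints it contains. We write $\hull S$ for the smallest closed totally convex set containing $S$. Sublevel sets of convex functions are closed and totally convex, so a convex function has the same supremum on $S$ and on $\hull S$.

For a $C^1$ vector field $F$, let $F^\flat=g(F,\cdot)$ and let $\Lie_F$ be the Lie derivative. The Koszul formula reads
\begin{equation}\label{eq:koszul}
2\langle\nabla_uF,v\rangle=(\Lie_Fg)(u,v)+dF^\flat(u,v).
\end{equation}

On $\R^n$ we denote the Euclidean metric by $e$. The symbols $u\cdot v$, $|\cdot|$, $\dist$, $\conv$, $\perp$ and the open ball $\BB(p,\delta)$ always refer to $e$. For a tensor, $|\cdot|$ is the operator norm. Subscripts on functions of two variables denote partial derivatives. We use the following classical theorem.
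\begin{theorem}[\citealp{Ornstein}]\label{thm:ornstein}
For every $C>0$ there is $\varphi\in C_c^\infty(\R^2)$ such that
$\|\varphi_{12}\|_{L^1}>C\big(\|\varphi_{11}\|_{L^1}+\|\varphi_{22}\|_{L^1}\big)$.
\end{theorem}

\section{Monotone Fields and Monotone Games}\label{sec:fields}
\begin{definition}
Let $0<\mu\le\ell$. A $C^1$ vector field $F$ is a $(\mu,\ell)$-field if
\[
\langle\nabla_vF,v\rangle\ge\mu\|v\|^2\quad\text{and}\quad\|\nabla_vF\|\le\ell\|v\|\qquad\text{for all }v\in T\M.
\]
Its condition number is $\kappa=\ell/\mu$. A field is monotone if $\langle\nabla_vF,v\rangle\ge0$ for all $v$.
\end{definition}
These are the infinitesimal forms of the strong monotonicity and smoothness conditions of \citet{Cai}. In their games, $\M=\prod_i\M_i$ has the product metric and $F=(\grad_{x_i}L_i)_i$, where $L_i$ is the loss of player $i$. Such a field always comes with convex functions.
\begin{lemma}\label{lem:games}
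If the field of a game is monotone, then each $L_i(\cdot,x_{-i})$ is convex. If it is a $(\mu,\ell)$-field, then for every $p\in\M$ the function $f(x)=\sum_iL_i(x_i,p_{-i})$ satisfies $\mu g\preceq\Hess f\preceq\ell g$. Conversely, any $C^2$ function with these bounds defines a one-player game with a $(\mu,\ell)$-field.
\end{lemma}
A general $(\mu,\ell)$-field retains many consequences of strong convexity. Part (iv) below is the noiseless descent estimate of \citet{Cai}.
\begin{lemma}\label{lem:basic}
A $(\mu,\ell)$-field $F$ has a unique zero $x^\star$. Put $r=d(\cdot,x^\star)$.
\begin{enumerate}
\item[(i)] The flow $\Phi_t$ of $-F$ is complete. For $t\ge0$ it multiplies lengths by at most $e^{-\mu t}$, and $e^{-\ell t}r(x)\le r(\Phi_tx)\le e^{-\mu t}r(x)$.
\item[(ii)] $\M$ is noncompact, and every loop in $\{r<R\}$ is contractible in $\{r<R\}$.
\item[(iii)] There is no nonconstant closed geodesic. A geodesic segment with endpoints in $\{r\le R\}$ lies in $\{r\le(1+\kappa)R\}$.
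\item[(iv)] The RGD step $x^+=\Exp_x(-\frac{\mu}{\ell^2}F(x))$ satisfies $\|F(x^+)\|^2\le(1-\kappa^{-2})\|F(x)\|^2$.
\end{enumerate}
\end{lemma}
Both counterexamples use the fact that a uniformly small change of the Euclidean metric cannot make a convex hull much smaller. The constant in the next lemma is unchanged when $V$, $Q$ and the allowed distance from $V$ are dilated together.
\begin{lemma}\label{lem:hull}
Let $V\subset\R^n$ be finite and let $Q\subset\intr\conv V$ be compact. There is $\delta>0$ with the following property. If $|g-e|\le\delta$ on $\R^n$, and $C$ is closed, totally convex for $g$, and within Euclidean distance $\delta$ of every point of $V$, then $Q\subset C$.
\end{lemma}

\paragraph{Examples} The first example shows why a positive answer is plausible. The second supplies the fields that we use in dimension three and higher.
\begin{example}\label{ex:one}
If $\kappa=1$, equality holds in the Cauchy--Schwarz inequality and $\nabla F=\mu I$. Then $F=\grad f$ for $f=\|F\|^2/(2\mu)$, and $\Hess f=\mu g$. In dimension one, $\M=\R$ and every field is a gradient.
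\end{example}
\begin{example}\label{ex:quad}
A quadratic game on $\R^n$ with equilibrium at the origin has a field $F(x)=Ax$. It is a potential game exactly when $A$ is symmetric. For instance, the zero-sum game $\frac12|x|^2+\omega x_1y-\frac12y^2$ on $\R^{n-1}\times\R$ has $\mu=1$ and $\ell=\sqrt{1+\omega^2}$, and its matrix is not symmetric when $\omega\ne0$.
\end{example}

\section{Convex Functions on Manifolds with a Monotone Field}\label{sec:results}
We first treat dimension three and higher, and then prove the positive and negative results for surfaces.

\subsection{Dimension Three and Higher}
\begin{assumption}\label{ass:high}
We have $n\ge3$ and $F(x)=Ax$ on $\R^n$, where $A\ne A^\top$, $Ax\cdot x\ge\mu|x|^2$ with $\mu>0$, and $|Ax|\le\ell|x|$ for all $x$.
\end{assumption}
Call a smooth symmetric $2$-tensor $h$ \emph{$\delta$-admissible} if
\[
h(F,\cdot)=0,\qquad |h|\le\delta,\qquad |\Lie_Fh|\le\delta .
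\]
No bound is placed on the derivatives of $h$ transverse to $F$.
\begin{lemma}\label{lem:admissible}
If $h$ is $\delta$-admissible with $\delta<\min\{1,\mu\}$, then $g=e+h$ is complete and $F$ is a $\big(\frac{\mu-\delta}{1+\delta},\frac{\ell+\delta}{1-\delta}\big)$-field for $g$.
\end{lemma}
\begin{proof}
The form $F^\flat$ is the same for $g$ and $e$. Subtracting the two instances of Eq.~\eqref{eq:koszul} gives
\[
g(\nabla_uF,v)=Au\cdot v+\tfrac12(\Lie_Fh)(u,v).
\]
The claims follow from $(1-\delta)e\preceq g\preceq(1+\delta)e$.
\end{proof}

For $p\ne0$ let $H_p=p+F(p)^\perp$. This hyperplane misses the origin, because $F(p)\cdot p>0$. The next lemma turns a geodesic through any angle less than $\pi$ inside $H_p$. Its hypothesis can be met only if $n\ge3$.
\begin{lemma}\label{lem:lens}
Let $p\ne0$ and let $a,b\in H_p$ be such that $a-p$ and $b-p$ are linearly independent. For every $\delta\in(0,1)$ there are a $\delta$-admissible $h$ supported in $\BB(p,\delta)$ and a geodesic segment of $e+h$ that starts at $a$, passes through $p$, ends in $\BB(b,\delta)$, and stays at distance less than $\delta$ from $[a,p]\cup[p,b]$.
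\end{lemma}
\begin{proof}
We first draw the curve and then make it a geodesic.

Let $u=(p-a)/|p-a|$ and $v=(b-p)/|b-p|$. Let $\Omega$ be the skew matrix that vanishes on $\{u,v\}^\perp$ and generates the rotation through an angle less than $\pi$ with $\exp(\Omega)u=v$. Let $\Pi(x)$ be the orthogonal projection onto $F(x)^\perp$, so that $\Pi(p)\Omega\Pi(p)=\Omega$. Fix $\beta\in C_c^\infty((0,1))$ with $\beta\ge0$ and $\int\beta=1$. For small $\rho>0$ define $c:\R\to\R^n$ by
\[
\ddot c(s)=\rho^{-1}\beta(s/\rho)\,\Pi(c)\,\Omega\,\Pi(c)\,\dot c,\qquad c(0)=p,\quad\dot c(0)=u,
\]
where the right side is zero outside $[0,\rho]$. The matrix $\Pi\Omega\Pi$ is skew and has range in $F^\perp$. Hence $c$ has unit speed and
\begin{equation}\label{eq:perp}
\ddot c\cdot\dot c=0,\qquad\ddot c\cdot F(c)=0.
\end{equation}
As $\rho\to0$, continuous dependence for ordinary differential equations gives $\dot c(\rho\sigma)\to\exp(\Omega\int_0^\sigma\beta)u$ uniformly in $\sigma\in[0,1]$. In particular $\dot c(\rho)\to v$, so the restriction of $c$ to $[-|p-a|,|b-p|]$ converges uniformly to the broken line from $a$ through $p$ to $b$. Every unit vector $w$ on the short arc from $u$ to $v$ satisfies $w\cdot(u+v)\ge1+u\cdot v>0$. Thus, for small $\rho$,
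\begin{equation}\label{eq:graph}
\dot c(s)\cdot(u+v)\ge\tfrac12(1+u\cdot v)\qquad\text{for all }s.
\end{equation}

Since $u+v$ is nonzero and orthogonal to $F(p)$, there are flow-box coordinates $(t,y,z_1,\dots,z_{n-2})$ near $p$ with $F=\partial_t$ and $dy_p=e(u+v,\cdot)$. By Eq.~\eqref{eq:graph}, we can choose a ball $U\subset\BB(p,\delta)$ about $p$ in this chart, independent of $\rho$, in which $\dot y:=dy(\dot c)>0$. Now fix $\rho$ so small that $c([0,\rho])\subset U$ and $c$ has the position required in the statement.

The remainder of $c$ consists of two rays, so $c^{-1}(U)$ is an interval. The coordinate $y$ maps it diffeomorphically onto an interval $I$, and $z_j=\zeta_j(y)$ along $c$ for smooth functions $\zeta_j$ on $I$. Along $c$, the covectors $d(z_j-\zeta_j(y))$ form a basis of the annihilator of $F$ and $\dot c$. By Eq.~\eqref{eq:perp},
\[
e(\ddot c,\cdot)=\dot y^2\sum_jm_j(y)\,d\big(z_j-\zeta_j(y)\big)
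\]
for some $m_j\in C_c^\infty(I)$. Define $\psi=\sum_jm_j(y)(z_j-\zeta_j(y))$ on $U$, with $\psi=0$ where $y\notin I$. Then $F\psi=0$ on $U$, and along $c$ we have
\begin{equation}\label{eq:psi}
\psi=0,\qquad \dot y^2\,d\psi=e(\ddot c,\cdot).
\end{equation}
Choose $\chi\in C_c^\infty(U)$ equal to $1$ near $c([0,\rho])$, and for $\tau>0$ put
\[
h=2\tau\chi\sin(\psi/\tau)\,dy\otimes dy .
\]
Since $Fy=F\psi=0$, we have $h(F,\cdot)=0$ and $\Lie_Fh=2\tau(F\chi)\sin(\psi/\tau)\,dy\otimes dy$. So $h$ is $\delta$-admissible for small $\tau$.

Geodesics of $e+h$ are the extremals of $\frac12|\dot x|^2+\tau\chi\sin(\psi/\tau)\,dy(\dot x)^2$. Along $c$, the coefficient $\tau\chi\sin(\psi/\tau)$ vanishes and has differential $\chi\,d\psi$. The Euler--Lagrange equation along $c$ is therefore $e(\ddot c,\cdot)=\chi\dot y^2d\psi$. It holds by Eq.~\eqref{eq:psi}, because $\chi=1$ wherever $\ddot c\ne0$.
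\end{proof}

Lemma~\ref{lem:lens} lets us add a point $p$ to the hull of an open set whenever $H_p$ meets that set. For an open convex set $K\ni0$, define
\[
K^+=\{p\ne0:H_p\cap K\ne\emptyset\}=\{p:F(p)\cdot(a-p)>0\text{ for some }a\in K\}.
\]
The two descriptions agree because $K$ is open and convex and $F(p)\cdot(0-p)<0$ for $p\neq0$. The set $K^+$ is open and contains $K\setminus\{0\}$.
\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass:high}, let $K_0=\BB(0,1)$ and $K_{j+1}=\conv K_j^+$. Then the open convex sets $K_j$ increase to $\R^n$.
\end{lemma}
\begin{proof}
The union $K$ of the $K_j$ is open and convex, and $K^+\subset K$. Suppose that $K\ne\R^n$. A point $p\in\partial K$ is not in $K^+$, so $F(p)$ is an outer normal of $K$ at $p$.

Let $N(x)=\inf\{s>0:x\in sK\}$ be the gauge of $K$. It is finite, convex and not identically zero. Where $N(x)>0$, the normality of $F$ at $x/N(x)$ says that $N(x)Ax/(Ax\cdot x)$ is a subgradient of $N$ at $x$. Hence, on the open set $\{N>0\}$,
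\[
d\log N=\alpha:=\frac{Ax\cdot dx}{Ax\cdot x}.
\]
This holds first almost everywhere, and then everywhere because $\log N$ is locally Lipschitz and $\alpha$ is continuous. The form $\alpha$ is smooth on $\R^n\setminus\{0\}$, so $\log N$ cannot tend to $-\infty$ along a compact smooth path in that set. Thus $N>0$ on $\R^n\setminus\{0\}$, and $\alpha$ is exact there.

Write $A=S+W$ with $S$ symmetric and $W\ne0$ skew. Then
\[
\alpha=\tfrac12\,d\log(Sx\cdot x)+\frac{Wx\cdot dx}{Sx\cdot x}.
\]
Choose orthonormal $u,v$ with $Wu\cdot v>0$. On the circle $x(s)=u\cos s+v\sin s$ we have $Wx\cdot\dot x=Wu\cdot v$. So $\alpha$ has a positive integral over this circle, a contradiction.
\end{proof}

\begin{theorem}\label{thm:high}
Under Assumption~\ref{ass:high}, for every $0<\epsilon<\min\{1,\mu\}$ there is a complete metric $g$ on $\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] $|g-e|\le\epsilon$. The sectional curvatures lie in $[-\epsilon,\epsilon]$ and are $O(|x|^{-2})$.
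\item[(ii)] $g(F,\cdot)=e(F,\cdot)$, and $F$ is a $(\mu-\epsilon,\ell+\epsilon)$-field for $g$.
\item[(iii)] The hull of some closed ball is $\R^n$, and every convex function on $(\R^n,g)$ is constant.
\end{enumerate}
\end{theorem}
\begin{proof}
We find finitely many turns that double the unit ball, and repeat them at all large scales.

\emph{Choice of the turns.} By Lemma~\ref{lem:growth}, $Q_m:=\{|x|\le2\}$ lies in $K_m$ for some $m\ge1$. For $j=m,m-1,\dots,1$, given a compact set $Q_j\subset K_j$, choose
\begin{itemize}
\item a finite set $V_j\subset K_{j-1}^+$ with $Q_j\subset\intr\conv V_j$, which exists because $K_{j-1}^+$ is open;
\item for each $p\in V_j$, points $a_p,b_p\in H_p\cap K_{j-1}$ with $a_p-p$ and $b_p-p$ linearly independent;
\item a compact set $Q_{j-1}\subset K_{j-1}$ that has all these $a_p,b_p$ in its interior.
\end{itemize}
Put $V=\bigcup_jV_j$ and $Y_p=[a_p,p]\cup[p,b_p]$. We can arrange that the $V_j$ are disjoint and
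\begin{equation}\label{eq:generic}
2^kq\notin Y_p\qquad\text{for all }p,q\in V\text{ and }k\in\mathbb Z\text{ with }(k,q)\ne(0,p).
\end{equation}
Indeed, at stage $j$ we first move the points of $V_j$ slightly, so that their dyadic dilates avoid one another and the sets $Y_p$ already chosen. This excludes a null set of positions. For $p\in V_j$, the directions from $p$ into $H_p\cap K_{j-1}$ form a nonempty open subset of a sphere of dimension $n-2\ge1$. Only countably many of them point at a dyadic dilate of a point chosen so far, and we use two of the others.

\emph{The metric.} Each $Y_p$ is compact and misses the origin, so only finitely many points $2^kq$ come near it. By Eq.~\eqref{eq:generic}, all sufficiently small $\delta>0$ have these properties:
\begin{itemize}
\item $\BB(2^kq,2^k\delta)$ misses the $\delta$-neighborhood of $Y_p$ unless $(k,q)=(0,p)$;
\item $\BB(b_p,\delta)\subset Q_{j-1}$ for all $p\in V_j$;
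\item $\delta$ is smaller than the constant of Lemma~\ref{lem:hull} for each pair $(V_j,Q_j)$.
\end{itemize}
By dilation, the first property makes the balls $\BB(2^kq,2^k\delta)$ pairwise disjoint. Let $h_p$ and $c_p$ be the tensor and the geodesic that Lemma~\ref{lem:lens} gives for $(a_p,p,b_p)$. Regarding tensors as matrix-valued functions, set
\[
g(x)=e+\sum_{k\ge k_0}\sum_{p\in V}h_p(2^{-k}x).
\]
The sum is locally finite and its terms have disjoint supports. Since $F$ is linear, each term is $\delta$-admissible, and so is the sum. Lemma~\ref{lem:admissible} gives (ii) and $|g-e|\le\epsilon$ for small $\delta$. On the supports at scale $k$ the curvature is bounded by $C4^{-k}$, with $C$ independent of $k$ and $k_0$. Elsewhere it vanishes. This gives (i) for large $k_0$.

\emph{The hull.} Let $G$ be the hull of $\{|x|\le2^{k_0}\}$. Suppose that $G\supset\{|x|\le2^k\}$ for some $k\ge k_0$, so that $G\supset2^kQ_0$. For $p\in V_j$, the curve $2^kc_p$ meets no support other than its own. It is therefore a geodesic of $g$ through $2^kp$ with endpoints in $2^kQ_{j-1}$. So $G\supset2^kQ_{j-1}$ implies $G\supset2^kV_j$, and then $G\supset2^kQ_j$ by Lemma~\ref{lem:hull}. After $m$ steps we obtain $G\supset\{|x|\le2^{k+1}\}$. By induction, $G=\R^n$.

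Every convex function is thus bounded above by its maximum on a compact ball, and Eq.~\eqref{eq:liouville} completes the proof.
\end{proof}

\begin{corollary}\label{cor:high}
For every $n\ge3$ and $\kappa>1$ there is a complete $n$-manifold $\M$ with a field $F$ of condition number at most $\kappa$ such that:
\begin{enumerate}
\item[(i)] in any monotone game, a player with action set $\M$ has a loss independent of its own action;
\item[(ii)] there is no function $H(x,y)$, convex and differentiable in $x$, with $\grad_xH(x,y)|_{y=x}=F(x)$;
\item[(iii)] every map that sends the geodesics of $\M$ to geodesics of the joint action space of a strongly monotone game is constant.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:high} to Example~\ref{ex:quad} with $\omega$ and $\epsilon$ small. Part (i) follows from Lemma~\ref{lem:games}, and (ii) holds because $F\not\equiv0$. For (iii), compose the map with the strongly convex function $\sum_iL_i(x_i,p_{-i})$. The composition is convex, hence constant, so every image geodesic is constant.
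\end{proof}

\begin{remark}
The hypothesis $A\ne A^\top$ is necessary. If $A$ is symmetric, Theorem~\ref{thm:high}(ii) makes $F$ the $g$-gradient of $\frac12Ax\cdot x$, which is then strongly convex. On the other hand, $A$ may be arbitrarily close to the identity. By Lemma~\ref{lem:basic}(iv), each step of RGD then reduces the residual by an arbitrarily large factor, although the method has no convex Lyapunov function.
\end{remark}
\begin{remark}
The examples are stable. Let $|g'-g|+(1+|x|)|\partial(g'-g)|$ be uniformly small. The Christoffel symbols of $g'$ and $g$ then differ by a small multiple of $(1+|x|)^{-1}$, so the constants of $F$ change little. After rescaling by $2^{-k}$, the geodesics with the initial data of $2^kc_p$ also change little, uniformly in $k$. Lemma~\ref{lem:hull} needs only approximate vertices, so Theorem~\ref{thm:high}(iii) holds for $g'$.
\end{remark}
\begin{remark}
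Keeping only the scale $k=k_0$ gives a compact example. The metric is then Euclidean near and outside the boundary of a large closed ball $B$. A convex function on $B$ has totally convex sublevel sets, so it has the same maximum on $\{|x|\le2^{k_0}\}$ as on $\{|x|\le2^{k_0+1}\}$. It therefore has an interior local maximum and is not strictly convex. Thus the vector field hypothesis of \citet{Yao} is strictly weaker than the convex function hypothesis of \citet{LTY}.
\end{remark}

\subsection{Surfaces: Existence of a Strongly Convex Function}
\begin{assumption}\label{ass:two}
$\M$ is a complete surface with a $(\mu,\ell)$-field $F$, and $r=d(\cdot,x^\star)$.
\end{assumption}
By Lemma~\ref{lem:basic}(ii), $\M$ is simply connected and noncompact, so it is diffeomorphic to the plane.

Let $Z$ be compact and $O$ open. We say that $Z$ is \emph{unexposed in $O$} if there are no point $p\in Z\cap O$ and smooth function $\varphi$ near $p$ such that $\Hess\varphi(p)\succ0$ and $\varphi|_Z$ has a local maximum at $p$. Duality will show that such sets are the only obstruction to convexity. We first show that short corners of a curve can be cut without crossing them. Here $[a,b]$ denotes a minimizing geodesic.
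\begin{lemma}\label{lem:triangle}
For every compact $D\subset\M$, all sufficiently small $\rho>0$ have the following property. Let $Z$ be unexposed in $O$. Let $b\in D$ be such that the geodesic ball of radius $3\rho$ about $b$ lies in $O$, and let $d(a,b),d(c,b)\le\rho$. If $[a,b]\cup[b,c]$ misses $Z$, then the filled geodesic triangle $abc$ misses $Z$.
\end{lemma}
\begin{proof}
For small $\rho$, the balls of radius at most $3\rho$ about points $b\in D$ are strongly convex, and $q=d(\cdot,b)^2$ satisfies $\Hess q\succeq g$ on them. In Fermi coordinates along a geodesic crossing such a ball, the metric is $dt^2+J^2ds^2$, with $J=1$ and $J_t=0$ at $t=0$. The Jacobi equation gives $\|\Hess t\|=|J_t/J|\le C|t|$ on the ball, where $C>0$ depends only on $D$. We also require $8C\rho^2<1$.

A degenerate triangle is contained in $[a,b]\cup[b,c]$. Otherwise, prolong these two sides slightly beyond $a$ and $c$, to points $a'$ and $c'$ within $2\rho$ of $b$, so that they still miss $Z$. Let $\Delta$ be the filled triangle $a'bc'$, and let $t$ be the signed distance from the geodesic through $a'$ and $c'$, positive at $b$. Then $t\ge0$ on $\Delta$, and the triangle $abc$ lies in $\Delta\cap\{t>0\}$.

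Suppose that $Z$ meets $abc$. Then $t_0=\max_{Z\cap\Delta}t$ is positive. Let $p$ maximize $\varphi=t+2Ct_0q$ on $Z\cap\Delta$. We have $\varphi(p)\ge t_0$, whereas $\varphi\le8C\rho^2t_0<t_0$ on $[a',c']$. The other two sides miss $Z$, so $p$ is interior to $\Delta$ and is a local maximum of $\varphi|_Z$. But $\Hess\varphi(p)\succeq(-Ct_0+2Ct_0)g\succ0$, a contradiction.
\end{proof}

In the next two lemmas, $(O,N)$ is one of the pairs
\begin{equation}\label{eq:pairs}
\text{(a)}\ \ O=\M,\ N=\emptyset;\qquad\quad\text{(b)}\ \ O=\{r>R\},\ N=\{r\le(1+\kappa)R\},\ R>0.
\end{equation}
\begin{lemma}\label{lem:confine}
Under Assumption~\ref{ass:two}, a compact set $Z$ that is unexposed in $O$ lies in $N$.
\end{lemma}
\begin{proof}
Suppose that $z\in Z\setminus N$. In case (b), fix $R'>R$ with $r(z)>(1+\kappa)R'$. Call a loop \emph{essential} if it misses $Z$ and is not contractible in $\M\setminus\{z\}$. Since $\M$ is a plane, there is a smooth essential loop. Let $L$ be its length.

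We claim that all essential loops of length at most $L$ lie in one compact set $D$. Let $\Sigma=\{r=r(z)+2\}$, let $0<\sigma<1$ be smaller than the injectivity radius on $\Sigma$, and choose $t_0>0$ with $e^{-\mu t_0}L<\sigma$. Take a loop of length at most $L$ on which $r>e^{\ell t_0}(r(z)+2)$, and move it by $\Phi_t$ until it first touches $\Sigma$. By Lemma~\ref{lem:basic}(i), this happens after time $t_0$. The loop then lies in a geodesic disc of radius $\sigma$ centered on $\Sigma$. Neither the homotopy nor the disc meets $z$, so the loop was not essential. This proves the claim.

Take $\rho$ as in Lemma~\ref{lem:triangle}, with $3\rho<R'-R$ in case (b). Consider the essential closed geodesic polygons $(x_1,\dots,x_m)$ with energy
\[
E=\sum_jd(x_j,x_{j+1})^2\le L^2/m .
\]
For large $m\ge L^2/\rho^2$ this class is nonempty, since we can inscribe a polygon in the initial loop. Its members have length at most $L$ and sides at most $\rho$, and they lie in $D$. Take a sequence in the class whose energy tends to the infimum and whose vertices converge, say to $(x_j)$.

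Call $x_j$ \emph{free} if we are in case (a) or $r(x_j)>R'$. If $x_j$ is free, replace the $j$th vertex of each late term of the sequence by the midpoint of its two neighbors. This does not increase the energy, and by Lemma~\ref{lem:triangle} the polygon remains essential. Passing to the limit,
\[
d(x_{j-1},x_j)^2+d(x_j,x_{j+1})^2\le\tfrac12d(x_{j-1},x_{j+1})^2 .
\]
So every free vertex is the midpoint of its neighbors.

Suppose that all vertices are free. Then the limit is a closed geodesic, hence a point by Lemma~\ref{lem:basic}(iii). Triangulate a late polygon of the sequence by the diagonals from its first vertex. Lemma~\ref{lem:triangle}, applied to these triangles in order, shows that they all miss $Z$. So the polygon is not essential, a contradiction.

Otherwise we are in case (b), and the limit is a union of geodesic segments with endpoints in $\{r\le R'\}$. By Lemma~\ref{lem:basic}(iii) it lies in $\{r\le(1+\kappa)R'\}$. The late polygons therefore lie in $\{r<r(z)\}$, where they are contractible by Lemma~\ref{lem:basic}(ii). This is again a contradiction.
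\end{proof}

\begin{lemma}\label{lem:extend}
Under Assumption~\ref{ass:two}, let $B$ be a continuous symmetric $2$-tensor that is negative definite on $N$. For every compact $D$ there is $u\in C_c^\infty(O)$ with $\Hess u\succ B$ on $D$.
\end{lemma}
\begin{proof}
Work in the Banach space of continuous symmetric $2$-tensors over $D$. If the claim fails, the open convex set $\{H:H\succ B\}$ is disjoint from the subspace $\{\Hess u|_D:u\in C_c^\infty(O)\}$. The Hahn--Banach and Riesz theorems give a nonzero tensor-valued measure $T$ on $D$ that vanishes on the subspace and is positive on the convex set. Test $T$ on $B+sH$ with $H\succ0$. Letting $s\to\infty$ shows that $T$ is positive semidefinite, and letting $s\to0$ shows that $T(B)\ge0$.

We check that $Z=\supp T$ is unexposed in $O$. Suppose that $p$ and $\varphi$ violate the definition, with $\varphi(p)=0$. Subtracting a small multiple of $d(\cdot,p)^2$, we obtain a closed geodesic ball $U\subset O$ about $p$ on which $\Hess\varphi\succ0$ and such that $\varphi<0$ on $(Z\cap U)\setminus\{p\}$. Let $\chi\in C_c^\infty(\intr U)$ equal $1$ on an open neighborhood $U'$ of $p$. Choose $\sigma>0$ with $\varphi<-\sigma$ on the compact set $(Z\cap U)\setminus U'$. Let $\theta$ be a smooth convex nondecreasing function that vanishes on $(-\infty,-\sigma]$ and has $\theta'(0)>0$.

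The function $u=\chi\,\theta(\varphi)$ vanishes near $Z\setminus U'$. On $U'$ its Hessian is $\theta'\Hess\varphi+\theta''d\varphi\otimes d\varphi$, which is positive semidefinite, and positive definite near $p$. Hence $T(\Hess u)>0$, a contradiction.

Lemma~\ref{lem:confine} now gives $\emptyset\ne Z\subset N$. This is impossible in case (a). In case (b) it implies $T(B)<0$, which is also impossible.
\end{proof}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{ass:two}, there is $f\in C^\infty(\M)$ with $\Hess f\succ g$. Moreover, for every $R>0$,
\[
\hull\{r\le R\}\subset\{r\le(1+\kappa)R\}.
\]
\end{theorem}
\begin{proof}
Let $N_k=\{r\le(1+\kappa)k\}$. Case (a) of Lemma~\ref{lem:extend} gives $f_1$ with $\Hess f_1\succ g$ on $N_1$. Suppose that $\Hess f_k\succ g$ on $N_k$. Apply case (b) with $R=k$, $B=g-\Hess f_k$ and $D=N_{k+1}$, and set $f_{k+1}=f_k+u$. Then $\Hess f_{k+1}\succ g$ on $N_{k+1}$, and $f_{k+1}=f_k$ on $\{r\le k\}$. The sequence stabilizes on compact sets, and its limit is the required $f$.

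Now let $r(z)>(1+\kappa)R$. Choose an integer $k\ge r(z)$ and a continuous $w\ge0$ that vanishes on $\{r\le(1+\kappa)R\}$ and is positive at $z$. For $\Lambda>0$, apply case (b) with $B=(1+\Lambda w)g-\Hess f$ and $D=N_k$, and continue the induction above from $f_k=f+u$. We obtain a convex function $f^\Lambda$ on $\M$ that equals $f$ on $\{r\le R\}$ and satisfies $\Hess f^\Lambda\succ\Lambda wg$ on $\{r\le k\}$. Integrating twice along $[x^\star,z]$ shows that $f^\Lambda(z)\to\infty$ as $\Lambda\to\infty$. So $z\notin\hull\{r\le R\}$.
\end{proof}

\begin{remark}
In every dimension, one round of joining points by geodesics enlarges a ball about $x^\star$ by a factor of at most $1+\kappa$, by Lemma~\ref{lem:basic}(iii). On a surface the same bound holds after arbitrarily many rounds. In higher dimensions, Theorem~\ref{thm:high} shows that the hull can be the whole manifold.
\end{remark}

\subsection{Surfaces: Failure of Smoothness}
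Theorem~\ref{thm:exist} gives no upper bound on the Hessian. We show that none is possible. In this subsection $F(x)=x$ on $\R^2$.
\begin{lemma}\label{lem:rough}
Let $p=(1,0)$ and $0<\delta<1/4$. There is a metric $g$, equal to $e$ outside a compact subset of $\BB(p,\delta)$, such that:
\begin{enumerate}
\item[(i)] $|g-e|\le\delta$ and $\|\nabla F-I\|\le\delta$;
\item[(ii)] if $f$ has a locally Lipschitz gradient, and $\|\grad f\|\le1$ and $\|\Hess f\|\le1$ almost everywhere on $\BB(p,\delta)$, then $|f_1(p)|\le\delta$ and $|f_2(p)|\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\varphi$ from Theorem~\ref{thm:ornstein} with $C=12/\delta^2$. Choose $w\in C_c^\infty(\R^2)$ with $|w|\le\delta/2$ and $\int w\varphi_{12}\ge\frac\delta4\|\varphi_{12}\|_{L^1}$. For large $T$, the function
\[
b(y)=\int_{-\infty}^{y_1}\big(w(s,y_2)-w(s-T,y_2)\big)\,ds
\]
is smooth, has compact support, and satisfies
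\begin{equation}\label{eq:b}
|b_1|\le\frac\delta2,\qquad\int\varphi_{11}b_2=\int\varphi_{12}b_1\ge\frac\delta4\|\varphi_{12}\|_{L^1}.
\end{equation}
Let $(\varphi^1,b^1)$ and $(\varphi^2,b^2)$ be translates of the pair $(\varphi,b)$, with the supports of the first pair disjoint from those of the second. Writing $x=p+\rho y$, define
\[
g(x)=e+\rho\begin{pmatrix}0&b^1(y)\\ b^1(y)&2b^2(y)\end{pmatrix}.
\]
We let $\rho\to0$ with everything else fixed. Up to $O(\rho)$, the nonzero Christoffel symbols are
\begin{align*}
&\Gamma^1_{22}=b^1_2,\quad\Gamma^2_{11}=b^1_1&&\text{on the supports of the first pair},\\
&\Gamma^2_{22}=b^2_2,\quad\Gamma^2_{12}=\Gamma^2_{21}=b^2_1,\quad\Gamma^1_{22}=-b^2_1&&\text{on the supports of the second pair}.
\end{align*}
On these supports $F=(1,0)+O(\rho)$, so $\nabla F-I$ has entries $\Gamma^k_{l1}+O(\rho)$. At most one of these symbols is nonzero to leading order, and it equals $b^i_1$. This proves (i) for small $\rho$.

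Let $f$ be as in (ii). We have $f_{lm}=(\Hess f)_{lm}+\sum_k\Gamma^k_{lm}f_k$, where $|(\Hess f)_{lm}|\le2$ and $|f_k|\le2$. The second derivatives of $f$ are thus bounded independently of $\rho$ and $f$, so $f_k=f_k(p)+O(\rho)$ on the supports. For small $\rho$, independently of $f$, it follows that
\begin{equation}\label{eq:second}
|f_{11}|\le3,\qquad|f_{22}-b^i_2\,f_i(p)|\le3\qquad\text{for almost every }y\in\supp\varphi^i .
\end{equation}
Integration by parts gives
\[
\int\varphi^i_{11}(y)f_{22}(p+\rho y)\,dy=\int\varphi^i_{22}(y)f_{11}(p+\rho y)\,dy .
\]
Combining this identity with Eq.~\eqref{eq:b} and Eq.~\eqref{eq:second} yields
\[
|f_i(p)|\,\frac\delta4\|\varphi_{12}\|_{L^1}\le3\big(\|\varphi_{11}\|_{L^1}+\|\varphi_{22}\|_{L^1}\big)\le\frac{\delta^2}4\|\varphi_{12}\|_{L^1},
\]
which proves (ii).
\end{proof}

\begin{theorem}\label{thm:rough}
For every $\epsilon\in(0,1)$ there is a complete metric $g$ on $\R^2$ with $|g-e|\le\epsilon$ such that $F(x)=x$ is a $(1-\epsilon,1+\epsilon)$-field and every convex function with a Lipschitz gradient is constant.
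\end{theorem}
\begin{proof}
Let $V$ be the vertex set of an equilateral triangle inscribed in the unit circle, and let $Q=\{|x|\le1/4\}$. Fix $\delta_0>0$ smaller than $\epsilon$, than $1/4$, and than the constant of Lemma~\ref{lem:hull} for $(V,Q)$. Put $\delta_k=4^{-k}\delta_0$.

For each $k\ge0$ and $p\in V$, take the perturbation of Lemma~\ref{lem:rough} with parameter $\delta_k$, rotate it to $p$, and evaluate its matrix at $2^{-k}x$. The resulting tensors are supported in the disjoint balls $\BB(2^kp,2^k\delta_k)$. Let $g$ be $e$ plus their sum. The field $F$ is invariant under rotations and dilations, so $|g-e|\le\delta_0$ and $\|\nabla F-I\|\le\delta_0$ everywhere.

Let $f$ be convex with a Lipschitz gradient. Its gradient grows at most linearly. Hence there is a constant $C$ such that, for all $k$ and $p$, the function $f(2^kx)/(C4^k)$ satisfies the hypothesis of Lemma~\ref{lem:rough}(ii) on $\BB(p,\delta_k)$ in the rescaled metric. Therefore $\|\grad f(2^kp)\|\le2C2^k\delta_k$. Convexity along a minimizing geodesic gives
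\[
f(2^kp)\le f(0)+\|\grad f(2^kp)\|\,d(0,2^kp)\le f(0)+4C\delta_0 .
\]
By Lemma~\ref{lem:hull}, the same bound holds on $2^kQ$ for every $k$, and so on all of $\R^2$. Eq.~\eqref{eq:liouville} completes the proof.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:exist} this surface is the action space of a strongly monotone game. By Lemma~\ref{lem:games} it is not the action space of any game that is both strongly monotone and $\ell$-smooth, however large $\ell$ is.
\end{remark}

\section{Concluding Remarks}\label{sec:conclu}
The curvature-free analysis of RGD does not rest on implicit convexity. For every $\kappa>1$ it applies to surfaces with no well-conditioned convex function, and in every higher dimension to manifolds with no nonconstant convex function at all.

Three questions remain open. First, the turning geodesics in Theorem~\ref{thm:high} are not minimizing, and we do not know whether a monotone field together with uniqueness of geodesics forces a convex function. Second, the scale-invariant product of curvature and $r^2$ is finite in that theorem, but we do not estimate it. It would be useful to know how large it must be as $\kappa\to1$. Third, we have no curvature bound in Theorem~\ref{thm:rough}, so quadratic curvature decay may still restore well-conditioned convex functions on surfaces.

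\begin{thebibliography}{99}
\bibitem[Bangert(1981)]{Bangert} V.~Bangert. Geodesics and totally convex sets on surfaces. \emph{Invent. Math.}, 63, 1981.
\bibitem[Betelu et~al.(2002)]{BGL} S.~Betelu, R.~Gulliver, and W.~Littman. Boundary control of PDEs via curvature flows: the view from the boundary, II. \emph{Appl. Math. Optim.}, 46, 2002.
\bibitem[Birkhoff(1917)]{Birkhoff} G.~D. Birkhoff. Dynamical systems with two degrees of freedom. \emph{Trans. Amer. Math. Soc.}, 18, 1917.
\bibitem[Bishop and O'Neill(1969)]{Bishop} R.~L. Bishop and B.~O'Neill. Manifolds of negative curvature. \emph{Trans. Amer. Math. Soc.}, 145, 1969.
\bibitem[Cai et~al.(2023)]{Cai} Y.~Cai, M.~I. Jordan, T.~Lin, A.~Oikonomou, and E.~V. Vlatakis-Gkaragkounis. Last-iterate convergence of adaptive Riemannian gradient descent for equilibrium computation. arXiv:2306.16617, 2023.
\bibitem[Cruz~Neto et~al.(2002)]{CFL} J.~X. da Cruz~Neto, O.~P. Ferreira, and L.~R. Lucambio~P\'erez. Contributions to the study of monotone vector fields. \emph{Acta Math. Hungar.}, 94, 2002.
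\bibitem[Cruz~Neto et~al.(2016)]{CMS} J.~X. Cruz~Neto, \'I.~Melo, and P.~Sousa. Convexity and some geometric properties. arXiv:1612.03507, 2016.
\bibitem[Harvey and Lawson(2009)]{HL} F.~R. Harvey and H.~B. Lawson. Duality of positive currents and plurisubharmonic functions in calibrated geometry. \emph{Amer. J. Math.}, 131, 2009.
\bibitem[Jordan et~al.(2022)]{Jordan} M.~I. Jordan, T.~Lin, and E.~V. Vlatakis-Gkaragkounis. First-order algorithms for min-max optimization in geodesic metric spaces. arXiv:2206.02041, 2022.
\bibitem[Kendall(1992)]{Kendall} W.~S. Kendall. The propeller: a counterexample to a conjectured criterion for the existence of certain convex functions. \emph{J. London Math. Soc.}, 46, 1992.
\bibitem[Krauss(1985)]{Krauss} E.~Krauss. A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions. \emph{Nonlinear Anal.}, 9, 1985.
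\bibitem[Lam(2026)]{Lam} K.~Lam. Simple manifolds need not admit strictly convex foliations. arXiv:2611.39358, 2026.
\bibitem[Lasiecka et~al.(1999)]{LTY} I.~Lasiecka, R.~Triggiani, and P.-F. Yao. Inverse/observability estimates for second-order hyperbolic equations with variable coefficients. \emph{J. Math. Anal. Appl.}, 235, 1999.
\bibitem[McMullen(1998)]{McMullen} C.~T. McMullen. Lipschitz maps and nets in Euclidean space. \emph{Geom. Funct. Anal.}, 8, 1998.
\bibitem[Nash(1954)]{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60, 1954.
\bibitem[N\'emeth(1999)]{Nemeth} S.~Z. N\'emeth. Monotone vector fields. \emph{Publ. Math. Debrecen}, 54, 1999.
\bibitem[Ornstein(1962)]{Ornstein} D.~Ornstein. A non-inequality for differential operators in the $L_1$ norm. \emph{Arch. Rational Mech. Anal.}, 11, 1962.
\bibitem[Paternain et~al.(2019)]{PSUZ} G.~P. Paternain, M.~Salo, G.~Uhlmann, and H.~Zhou. The geodesic X-ray transform with matrix weights. \emph{Amer. J. Math.}, 141, 2019.
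\bibitem[Rosen(1965)]{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica}, 33, 1965.
\bibitem[Roux et~al.(2025)]{Roux} C.~Roux, D.~Mart\'inez-Rubio, and S.~Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.
\bibitem[Shugart and Altschuler(2025)]{SA} H.~Shugart and J.~M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
\bibitem[Sullivan(1976)]{Sullivan} D.~Sullivan. Cycles for the dynamical study of foliated manifolds and complex manifolds. \emph{Invent. Math.}, 36, 1976.
\bibitem[Yao(1999)]{Yao} P.-F. Yao. On the observability inequalities for exact controllability of wave equations with variable coefficients. \emph{SIAM J. Control Optim.}, 37, 1999.
\bibitem[Yau(1974)]{Yau} S.-T. Yau. Non-existence of continuous convex functions on certain Riemannian manifolds. \emph{Math. Ann.}, 207, 1974.
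\bibitem[Zhang et~al.(2022)]{Zhang} P.~Zhang, J.~Zhang, and S.~Sra. Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. arXiv:2202.06950, 2022.
\end{thebibliography}

\appendix
\section{Additional Related Work}
\citet{SA} separate min-max problems from variational inequalities in Euclidean space by their optimal convergence rates. Our separation concerns the spaces on which the problems can be posed. An earlier instance of well-behaved geodesics failing to produce convex functions is the example of \citet{Kendall}, which concerns convex functions on $\M\times\M$ that vanish exactly on the diagonal. The relation between closed geodesics and totally convex sets on surfaces was studied by \citet{Bangert}. Theorem~\ref{thm:exist} is a complete, noncompact counterpart of the result of \citet{BGL}, with a quantitative bound on hulls.

Several of our tools are borrowed. The small, rapidly oscillating perturbation in Lemma~\ref{lem:lens} is in the spirit of \citet{Nash}. Midpoint shortening of polygons is due to \citet{Birkhoff}. The Hahn--Banach alternative in Lemma~\ref{lem:extend}, and the maximum principle for the support of the dual measure, follow the pattern of \citet{Sullivan} and \citet{HL}. The integration by parts in Lemma~\ref{lem:rough} adapts the argument by which \citet{McMullen} deduces from Ornstein's theorem that a bounded function need not be the divergence of a Lipschitz field.

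\section{Additional Proofs}\label{app:proofs}
\paragraph{Proof of Lemma~\ref{lem:games}} For a vector $v$ tangent to the $i$th factor, the product structure gives $\langle\nabla_vF,v\rangle=\Hess_{x_i}L_i(v,v)$. This quantity is nonnegative if $F$ is monotone, and lies in $[\mu\|v\|^2,\ell\|v\|^2]$ if $F$ is a $(\mu,\ell)$-field. The Hessian of $f$ is block diagonal, with blocks $\Hess_{x_i}L_i$ evaluated at $(x_i,p_{-i})$. The converse holds because $\nabla\grad f$ is the symmetric operator associated with $\Hess f$. \qed

\paragraph{Proof of Lemma~\ref{lem:basic}} The function $\|F\|$ is $\ell$-Lipschitz, so the flow is complete. Since $\Lie_Fg\succeq2\mu g$, the map $\Phi_t$ multiplies lengths by at most $e^{-\mu t}$. The contraction $\Phi_1$ has a unique fixed point $x^\star$. Every $\Phi_t$ commutes with $\Phi_1$ and so fixes $x^\star$, which is therefore the unique zero of $F$. The upper bound in (i) follows. The lower bound follows from $\|F\|\le\ell r$.

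A compact manifold of positive dimension admits no surjective contraction, so $\M$ is noncompact. The flow preserves $\{r<R\}$ and carries any loop into a small geodesic ball about $x^\star$. This proves (ii).

Along a unit-speed geodesic $c$ we have $\frac d{ds}\langle F,\dot c\rangle\ge\mu$. So $c$ cannot be periodic. If a segment of $c$ has endpoints in $\{r\le R\}$, its length is at most $2\ell R/\mu$, and each of its points is within $\kappa R$ of an endpoint. This proves (iii).

For (iv), put $\eta=\mu/\ell^2$. Let $w$ be the parallel transport of $F(x^+)$ back along the step, minus $F(x)$. Integrating $\nabla F$ along the step gives $\langle w,F(x)\rangle\le-\mu\eta\|F(x)\|^2$ and $\|w\|\le\ell\eta\|F(x)\|$. Hence
\[
\|F(x^+)\|^2\le(1-2\mu\eta+\ell^2\eta^2)\|F(x)\|^2=(1-\kappa^{-2})\|F(x)\|^2 ,
\]
as claimed. \qed

\paragraph{Proof of Lemma~\ref{lem:hull}} Let $\delta\le1/100$, and let $m$ be the midpoint of a minimizing $g$-geodesic from $a$ to $b$. Both $|m-a|^2$ and $|m-b|^2$ are at most $\frac{1+\delta}{4(1-\delta)}|a-b|^2$. The parallelogram law gives
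\begin{equation}\label{eq:mid}
\big|m-\tfrac12(a+b)\big|\le\sqrt\delta\,|a-b| .
\end{equation}
Put $P=\conv V$, $\rho=\dist(Q,\partial P)/12$ and $D(y)=\dist(y,C)$. Finitely many rounds of taking Euclidean midpoints, starting from $V$, produce a set that is $\rho/2$-dense in $P$. Perform the same operations with $g$-midpoints, starting from points of $C$ within $\delta$ of $V$. The results lie in $C$. By Eq.~\eqref{eq:mid}, they are within $\rho/2$ of their Euclidean counterparts once $\delta$ is small in terms of $V$ and $Q$. Thus $D\le\rho$ on $P$.

Suppose that $Q\not\subset C$. Then $D-\frac1{10}\dist(\cdot,Q)$ has a positive maximum on $P$, say at $y$, and $\dist(y,Q)<10\rho$. Let $a\in C$ be nearest to $y$, and put $y'=2y-a$. Then $|y'-y|=D(y)\le\rho$, so $y'\in P$. Maximality gives $D(y')\le1.1D(y)$. Let $b\in C$ be nearest to $y'$. We have
\[
\big|\tfrac12(a+b)-y\big|=\tfrac12|b-y'|\le0.55D(y),\qquad|a-b|\le3.1D(y).
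\]
By Eq.~\eqref{eq:mid}, a $g$-midpoint of $a$ and $b$ is a point of $C$ within $0.86D(y)$ of $y$. This contradicts $D(y)>0$. \qed

\end{document}
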